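# A Three-Average Proof of the Generalisation Bound for Geometrically Inspired Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the generalisation bound of Kumar et al. (2024b) for collaborative learning with Kernel Affine Hull Machines (KAHMs). For a given KAHM, the squared loss of every hypothesis is a convex combination of the same three functions with values in $[0,1]$. Hoeffding's inequality for three averages then proves the bound in a few lines and lowers its constant from $4$ to $3/4$. The proof requires the KAHM to be independent of the sample on which the empirical loss is measured, a condition that the original argument uses tacitly. We show that this condition cannot simply be dropped: read literally, with one sample serving both purposes, the original statement is false.

## 1. Introduction

In collaborative learning, clients with different data distributions build a common predictor without pooling their data. Kumar et al. (2024b), cited below as [K], let each client fit a geometric model to each class and combine these models through a distance function. Their main theorem is Theorem 4 (all numbering refers to the arXiv text). It asserts that, with probability at least $1-\delta$ over $N$ samples, every $f$ in their hypothesis space satisfies

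$$
R(f)\le \widehat R(f)+\frac{4}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}, \tag{1}
$$

where $R$ and $\widehat R$ are the expected and empirical squared losses. Their approximation and sample complexity guarantees are deduced from (1).

### 1.1 Central Problem

Section 3 of [K] starts from a given global KAHM and treats it as fixed, whereas Section 2 constructs it from the sample appearing in (1). We therefore ask two questions.

*Q1: For a given KAHM, does (1) have an elementary proof that covers all distributions, sample sizes and confidence levels?*

*Q2: Does (1) remain true when the KAHM is fitted to the same sample?*

### 1.2 The State of the Art

**Guarantees for KAHMs.** KAHMs were introduced by Kumar, Moser and Fischer (2024a). The argument for (1) in Appendices C–E of [K] follows the Rademacher method (Bartlett & Mendelson, 2002). It combines a complexity estimate in a reproducing kernel Hilbert space (RKHS), a contraction lemma, symmetrisation and McDiarmid's inequality. Kumar et al. (2025) generalise the framework and combine Rademacher complexity with operator-theoretic estimates. Their additional bounds are not examined here.

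**Quadratic Risks on Convex Hulls.** Controlling a quadratic risk through its finitely many coefficients is a familiar device in convex aggregation (Juditsky & Nemirovski, 2000; see Lecué, 2013, for optimal rates). It is also classical that a polynomial on $[0,1]$ is bounded above by its largest Bernstein coefficient (Cargo & Shisha, 1966).

**Data-Dependent Hypothesis Spaces.** Standard Rademacher bounds do not directly apply to a class chosen from the sample. Foster et al. (2019) and Dupuis et al. (2024) make this point and develop replacements based on stability and PAC-Bayesian theory, respectively.

**Remark 1 (Research Gap).** We know of no earlier elementary proof of (1), and of no earlier answer to Q2 for KAHMs.

### 1.3 Contributions

**A Short Proof:** Theorem 1 answers Q1 affirmatively, with a smaller error term than (1). Its only external ingredient is Hoeffding's inequality for a scalar average.

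**Performance Guarantees:** Corollary 1 gives the resulting approximation and sample complexity bounds for a given KAHM.

**A Counterexample:** Theorem 2 answers Q2 negatively. We therefore do not prove the same-sample version of (1), since it is false.

### 1.4 Proposed Approach, Novelty, and Significance

**Step 1: Reduce the hypothesis space to a segment.** The kernel has the form $g(y)g(y')$, so every hypothesis equals $tg$ for some $t\in[0,1]$.

**Step 2: Expand the loss.** Squaring $z_c-tg=(1-t)z_c+t(z_c-g)$ gives a convex combination of three functions that do not involve $t$.

**Step 3: Control three averages.** A deviation bound for these three functions passes to all their convex combinations.

**Remark 2 (Novelty and Significance).** The devices in these steps are classical, as credited above. Our observation is that they replace all four components of the argument in [K]. The counterexample adapts the familiar phenomenon of memorisation and unseen probability mass (cf. Good, 1953) to the KAHM formula.

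### 1.5 Structure of the Paper

Section 2 fixes the setting. Section 3 states the generalisation bound, and Section 4 gives its consequences and the counterexample. Section 5 concludes. The proofs are in Appendices A–C.

## 2. Mathematical Prerequisites and Notations

This section records the two inequalities we cite and the definitions we need from [K].

### 2.1 Concentration Inequalities

**Hoeffding (1963).** If $X_1,\dots,X_N$ are i.i.d. with values in $[0,1]$ and $\epsilon>0$, then
$$
\mathbb P\Big(\mathbb E X_1-\frac1N\sum_{i=1}^N X_i>\epsilon\Big)\le e^{-2N\epsilon^2}.
$$

**McDiarmid (1989).** Let $S$ be a function of $N$ independent variables that changes by at most $1$ when one variable is changed. Then $\mathbb P(S\le \mathbb ES-a)\le e^{-2a^2/N}$ for $a>0$. We use this only in the counterexample.

### 2.2 Distributed Data Setting

An observation $(y,z,q)$ consists of a point $y\in\mathbb R^p$, a label vector $z\in\{0,1\}^C$ and a client index $q\in\{1,\dots,Q\}$. Its distribution is arbitrary, so clients may be heterogeneous. The sample $\mathcal D=((y^i,z^i,q^i))_{i=1}^N$ is i.i.d. Fix a class $c$ and write
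$$
R(f)=\mathbb E_{y,z}|z_c-f(y)|^2,\qquad \widehat R(f)=\frac1N\sum_{i=1}^N|z^i_c-f(y^i)|^2 .
$$

### 2.3 A Review of Kernel Affine Hull Machines

**Definition 1 (KAHM; Kumar et al., 2024a).** The KAHM of points $x^1,\dots,x^m\in\mathbb R^p$ is the following map into their affine hull:
$$
\mathcal A(y)=\frac{\sum_i w_i(y)\,x^i}{\sum_i w_i(y)},\qquad w(y)=(\mathbf K+\lambda\mathbf I)^{-1}\kappa(y). \tag{2}
$$
Here $\mathbf K_{ij}=k(x^i,x^j)$ and $\kappa_i(y)=k(y,x^i)$, where $k$ is a Gaussian kernel on the leading $n$ principal coordinates of the points.

Appendices A and B of [K] specify $k$, $\lambda$ and $n$. Theorem 1 is unaffected by these choices. Theorem 2 uses only the following facts about them.

- The kernel satisfies $0<k\le1$.
- The parameter $\lambda$ equals $\frac{2}{pm}\sum_i\|x^i\|^2$ plus a nonnegative mean squared residual.
- For $p=1$, one has $n=1$ whenever the points have range at least $10^{-3}$.

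**Definition 2 (Global Distance).** Let $\mathcal A_{c,q}$ be the KAHM of the class-$c$ points of client $q$. The global KAHM induces the distance
$$
\Gamma_c(y)=\min_q\|y-\mathcal A_{c,q}(y)\|.
$$
Clients without class-$c$ points do not participate in the minimum, and an empty minimum is $\infty$.

**Remark 3 (Coinciding Points).** If all of a client's points coincide, their affine hull is a single point, which forces a constant KAHM. An implementation might instead exclude that client. We allow either convention.

## 3. Theory for Learning with a Given KAHM

This section recalls the hypothesis space of [K] and states the main bound.

### 3.1 Kernel and Hypothesis Space

Put $g(y)=\exp(-\Gamma_c(y)/p)\in[0,1]$. The kernel of [K] is $\mathcal K_c(y,y')=g(y)g(y')$, and the hypothesis space is
$$
\mathcal M_{\mathcal D,c}=\Big\{\sum_{i=1}^N\alpha_i\,\mathcal K_c(\cdot,y^i)\ :\ \alpha_i\ge0,\ \sum_{i=1}^N\alpha_i=1\Big\}.
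$$
We call the KAHM *given* if $g$ is deterministic or independent of $\mathcal D$. The centres $y^i$ still come from $\mathcal D$, and the weights $\alpha_i$ may depend on $\mathcal D$ arbitrarily.

### 3.2 Generalisation Error Bound

**Theorem 1 (Generalisation Bound).** *Let the KAHM be given. For every distribution of $(y,z,q)$, every $N\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal M_{\mathcal D,c}\cup\{g\}$ simultaneously satisfy*
$$
R(f)-\widehat R(f)\ \le\ \sqrt{\frac{\log(3/\delta)}{2N}}\ \le\ \frac{3}{4\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{3}
$$
*In particular, (1) holds.*

*Proof.* See Appendix A.

**Remark 4 (Rademacher Complexities).** Theorem 3 and Lemma 1 of [K] are not needed, but they are easily recovered, even when $g$ depends on $\mathcal D$. For independent uniform signs $\sigma_i$ and a $[0,1]$-valued function $h$, the sum $T(h)=\sum_i\sigma_i h(y^i,z^i)$ satisfies $\mathbb E_\sigma T(h)^2\le N$. By Appendix A, the supremum of $T$ over the hypotheses is at most $|T(g)|$. By (5), its supremum over their losses is at most $(\sum_{j=0}^2T(h_j)^2)^{1/2}$. Jensen's inequality bounds the two empirical Rademacher complexities by $1/\sqrt N$ and $\sqrt{3/N}$, respectively.

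## 4. Consequences for Collaborative Learning

This section derives guarantees for the predictor of [K] and then settles Q2.

### 4.1 Theoretical Guarantees

The target function is $\eta(y)=\mathbb P(z_c=1\mid y)$. The predictor $f^*$ of [K] minimises $R$ over those members of $\mathcal M_{\mathcal D,c}$ whose weights are supported on class-$c$ samples, assumed to exist. In practice it is approximated by $g$.

**Corollary 1 (Approximation Error and Sample Complexity).** *Let the KAHM be given, let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that $N\ge\log(3/\delta)/(2\epsilon^2)$. With probability at least $1-\delta$, all $f\in\mathcal M_{\mathcal D,c}\cup\{g\}$ satisfy*
$$
\mathbb E_y|f(y)-\eta(y)|^2\le R(f)\le\widehat R(f)+\epsilon. \tag{4}
$$
*Moreover, $\widehat R(g)\le\gamma^2$ and $\widehat R(f^*)\le4\gamma^2$, where $\gamma=\max_i|z^i_c-g(y^i)|$.*

*Proof.* See Appendix B.

**Remark 5 (Comparison).** Assumptions 1 and 2 of [K] say that $\gamma\approx0$. Thus Corollary 1 gives quantitative forms of Theorems 6 and 7 and Lemma 3 of [K] for a given KAHM. At $\delta=0.05$, the sufficient sample size falls from about $27.3/\epsilon^2$ to about $2.05/\epsilon^2$. Independence can be arranged by fitting the KAHMs on a separate sample. In that case $N$ counts the held-out points, and $\widehat R$ and $\gamma$ are measured on them.

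### 4.2 Fitting the KAHM to the Same Sample

**Theorem 2 (Failure of the Same-Sample Bound).** *For every $N\ge100$ there is a distribution with $p=1$, $C=2$ and $Q=N$ with the following property. If the KAHMs for class $c=1$ are fitted to $\mathcal D$, then with probability at least $1-e^{-N/400}$,*
$$
R(f)>\widehat R(f)+0.1
$$
*for $f=g$ and for some $f\in\mathcal M_{\mathcal D,1}$. This holds under either convention of Remark 3. If every client with data participates, it holds for all $f\in\mathcal M_{\mathcal D,1}$.*

*Proof.* See Appendix C.

For $N=10^4$ and $\delta=0.05$, inequality (1) promises a gap below $0.053$ with probability at least $0.95$. In the example, the gap exceeds $0.1$ with probability at least $1-e^{-25}$.

**Remark 6 (Where Independence Enters).** Appendix E of [K] keeps the hypothesis space unchanged when it replaces one observation, and again when it exchanges observations with a second sample. For a given KAHM, both steps can be justified by enlarging the space to the fixed segment $\{tg:0\le t\le1\}$. For a KAHM fitted to $\mathcal D$, both operations change $g$ itself.

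**Remark 7 (The Fitting Assumptions).** In the example, $z_1=\eta=1$, so the approximation error equals $R(f)$. If every client with data participates, then $\gamma\le0.004$. This is within the tolerance $0.01$ used in [K] to validate Assumption 1, and Assumption 2 is vacuous. Hence the same-sample versions of Theorems 6 and 7 of [K] also fail at that tolerance.

## 5. Conclusion

For a given KAHM, the generalisation bound of [K] follows from one algebraic identity and Hoeffding's inequality, with a better constant. For a KAHM fitted to the same sample, the bound is false in general. The counterexample uses many clients with few points each, which the original statement permits. It leaves open which same-sample bounds hold for a bounded number of clients, and it has no bearing on the test accuracies reported in [K].

## Appendix A. Proof of Theorem 1

Conditioning on $g$, we may take it to be deterministic. Every $f\in\mathcal M_{\mathcal D,c}$ equals $tg$ with $t=\sum_i\alpha_i g(y^i)\in[0,1]$, and $g$ itself corresponds to $t=1$.

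Square $z_c-tg=(1-t)z_c+t(z_c-g)$ and use $z_c^2=z_c$ to obtain
$$
(z_c-tg)^2=(1-t)^2\underbrace{z_c}_{h_0}+2t(1-t)\underbrace{z_c(1-g)}_{h_1}+t^2\underbrace{(z_c-g)^2}_{h_2}. \tag{5}
$$
The functions $h_0,h_1,h_2$ take values in $[0,1]$ and depend on neither $t$ nor $\mathcal D$.

Let $\Delta_j=\mathbb E h_j-\frac1N\sum_i h_j(y^i,z^i)$ and $\epsilon=\sqrt{\log(3/\delta)/(2N)}$. Hoeffding's inequality gives $\mathbb P(\Delta_j>\epsilon)\le\delta/3$ for each $j$. So, with probability at least $1-\delta$, all three $\Delta_j$ are at most $\epsilon$. The weights in (5) are nonnegative and sum to $1$. On this event, therefore, every $t\in[0,1]$ satisfies
$$
R(tg)-\widehat R(tg)=(1-t)^2\Delta_0+2t(1-t)\Delta_1+t^2\Delta_2\le\epsilon .
$$
The second inequality in (3) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\sqrt{(\log3)/2}<3/4$. ∎

## Appendix B. Proof of Corollary 1

Since $\mathbb E[z_c-\eta(y)\mid y]=0$, we have
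$$
R(f)=\mathbb E|f(y)-\eta(y)|^2+\mathbb E|z_c-\eta(y)|^2.
$$
This gives the first inequality in (4), and Theorem 1 gives the second.

The bound $\widehat R(g)\le\gamma^2$ is immediate. Finally, $f^*=tg$, where $t$ is a convex combination of values of $g$ at class-$c$ samples. Hence $1-\gamma\le t\le1$, and $|z^i_c-tg(y^i)|\le\gamma+(1-t)\le2\gamma$ for all $i$. ∎

## Appendix C. Proof of Theorem 2

Set $r=10^{-3}$. Let $q$ be uniform on $\{1,\dots,N\}$, let $s$ be an independent uniform sign, and put
$$
y=Nq+rs,\qquad z=(1,0).
$$
Let $m_q$ be the number of samples of client $q$, and let $U$ be the set of participating clients. Let $S$ be the number of clients that have observed both of their points $Nq\pm r$. The data of such a client have range $2r$, so its KAHM is given by (2) with $n=1$. It belongs to $U$ under either convention.

**Step 1: Each local KAHM maps close to its own client.** We claim that
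$$
|\mathcal A_{1,q}(y)-Nq|\le3r\qquad\text{for all }q\in U,\ y\in\mathbb R. \tag{6}
$$
This is clear for a constant KAHM. Otherwise, in the notation of (2), put $v=\lambda w(y)$ and $u=\mathbf Kv/\lambda$, so that $v+u=\kappa(y)$.

We have $\lambda\ge2(N-r)^2\ge3N$. The matrix $\mathbf K$ has at most $N$ rows and entries in $(0,1]$, so $\|u\|_1\le\|v\|_1/3$. Because $\kappa(y)$ has positive entries, $v\neq0$ and
$$
\sum_i v_i\ \ge\ \|\kappa(y)\|_1-\|u\|_1\ \ge\ \|v\|_1-2\|u\|_1\ \ge\ \tfrac13\|v\|_1>0 .
$$
Thus (2) is well defined. Its normalised weights sum to $1$, and their absolute values sum to at most $3$. Each local point lies at distance $r$ from $Nq$, which proves (6).

**Step 2: The gap is essentially at least $S/N$.** Let $y=Nq\pm r$. If $q\in U$, then (6) gives $\Gamma_1(y)\le4r$, so $g(y)\ge1-4r$. If $q\notin U$, then $\Gamma_1(y)\ge N-4r\ge99$, so $g(y)\le e^{-99}$.

For $t\in[1-4r,1]$, the loss $(1-tg(y))^2$ is therefore at most $(8r)^2$ in the first case and at least $1-2e^{-99}$ in the second. In both cases it is within $10^{-4}$ of the indicator of $q\notin U$. Consequently,
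$$
R(tg)\ge1-\frac{|U|}N-10^{-4},\qquad \widehat R(tg)\le1-\frac1N\sum_{q\in U}m_q+10^{-4}.
$$
Every client in $U$ has $m_q\ge1$, and at least $S$ of them have $m_q\ge2$. Hence
$$
R(tg)-\widehat R(tg)\ \ge\ \frac1N\sum_{q\in U}(m_q-1)-2\cdot10^{-4}\ \ge\ \frac SN-2\cdot10^{-4}. \tag{7}
$$

**Step 3: $S$ is large.** By inclusion–exclusion, and since $(1-1/N)^N$ increases with $N$,
$$
\frac{\mathbb ES}{N}=1-2\Big(1-\frac1{2N}\Big)^N+\Big(1-\frac1N\Big)^N\ge1-2e^{-1/2}+0.99^{100}>0.15 .
$$
Replacing one observation changes $S$ by at most $1$. McDiarmid's inequality gives
$$
\mathbb P(S\le0.11N)\le e^{-0.0032N}\le e^{-N/400}.
$$

Suppose that $S>0.11N$. Then the right side of (7) exceeds $0.1$, and $U$ is nonempty. Inequality (7) applies to $g$, with $t=1$. It also applies to $\mathcal K_1(\cdot,y^j)=g(y^j)g\in\mathcal M_{\mathcal D,1}$ for any sample $y^j$ of a participating client, because $g(y^j)\ge1-4r$. If every client with data participates, then $g(y^i)\ge1-4r$ for all $i$, so (7) applies to all of $\mathcal M_{\mathcal D,1}$. ∎

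## References

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 463–482.

Cargo, G. T., & Shisha, O. (1966). The Bernstein form of a polynomial. *Journal of Research of the National Bureau of Standards*, 70B, 79–81.

Dupuis, B., Viallard, P., Deligiannidis, G., & Şimşekli, U. (2024). Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442.

Foster, D. J., Greenberg, S., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2019). Hypothesis set stability and generalization. *NeurIPS*. arXiv:1904.04755.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 237–264.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

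Juditsky, A., & Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics*, 28, 681–712.

Kumar, M., Moser, B. A., & Fischer, L. (2024a). On mitigating the utility-loss in differentially private learning: A new perspective by a geometrically inspired kernel approach. *Journal of Artificial Intelligence Research*, 79.

[K] Kumar, M., Valentinitsch, A., Fuchs, M., Brucker, M., Bowles, J., Husakovic, A., Abbas, A., & Moser, B. A. (2024b). Geometrically inspired kernel machines for collaborative learning beyond gradient descent. arXiv:2407.04335. Journal version in *Journal of Artificial Intelligence Research* (2025).

Kumar, M., Brucker, M., Valentinitsch, A., Husakovic, A., Abbas, A., Geiß, M., & Moser, B. A. (2025). Operator-theoretic framework for gradient-free federated learning. arXiv:2512.01025.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19(5B), 2153–2166.

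McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.
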